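# Training Pays More Under Search: Optimal Training-Dependent Inference Exponents for Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Levi (2026) argued, in a scalar regression model with an assumed heavy tail of instance difficulty, that the pass@$k$ failure rate is a power law whose exponent grows with training and then saturates. The autoregressive case was left as a conjecture. We determine the exponent for autoregressive answers on a mixing tree of contexts, for an arbitrary prior over teachers and with no assumed heavy tail. It is the root of an explicit equation in the Bayes next-token predictor. Simple decoders attain it. For all but a vanishing fraction of training-set sizes $N$, no combination of learner and decoder beats it for $k$ up to $e^{o(N)}$.

The exponent does grow and saturate, but its growth depends strongly on how attempts are made. For a linear head, search obeys the proposed law $\min\{\text{intrinsic exponent},\,1/\mathcal L_{\rm gen}\}$ up to constants, and so does sampling without replacement. The best token-by-token sampler reaches only $\frac12\log_2(1/\mathcal L_{\rm gen})+O(1)$, even with noiseless labels.

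## 1 Introduction

With a verifier, the failure rate of a language model after $k$ attempts often decays as a power of $k$ (Brown et al., 2024; Schaeffer et al., 2025). To divide resources between training and inference, one needs to know how training changes this power.

Levi (2026) studied the question in the Latent Instance Difficulty (LID) model and proposed the law

$$\beta_{\rm eff}(N)=\min\{\beta,\gamma(N)\},\qquad \gamma(N)=\Theta(1/\mathcal L_{\rm gen}(N)).\tag{1}$$

Here $\mathcal L_{\rm gen}$ is the mean squared error after $N$ samples, and $\beta$ is the assumed tail index of the difficulty. That work treats one estimator and scalar outputs, and its attempts redraw the target while the prediction stays fixed. It suggests that the mechanism is independent of the model, conjectures it for language models, and names autoregressive outputs as a key open challenge.

We ask: *given $N$ training examples and $k$ attempts at an autoregressive answer, what is the best exponent that any learner and decoder can achieve?*

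**Setting.** A prompt assigns a context to every prefix of tokens. An unknown teacher generates the correct answer one token at a time. The decoder proposes $k$ complete answers, and a verifier accepts or rejects each one.

**Overview and contributions.**

- **The optimal exponents.** We find the exact exponents of unrestricted search, of the best token-by-token sampler, and of plain sampling at temperature one (Theorem 4.1). The constants do not depend on the teacher class or its dimension. The lower bounds cover every training algorithm.
- **Growth and saturation.** The exponents increase with $N$ and converge to those of the teacher. For noisy teachers and independent contexts, the remaining gap is proportional to the excess next-token cross-entropy (Theorem 4.2).
- **A ceiling on sampling.** For every teacher class, the best sampling exponent is at most logarithmic in the inverse token error (Proposition 4.3).
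- **A solvable linear case.** For the LID head, (1) holds up to constants for search and fails for sampling (Theorem 5.1).

For noiseless labels, mean answer length $T>2$ and small $\mathcal L_{\rm gen}$, the linear case gives:

| Attempts | Exponent of the failure rate |
|---|---|
| Independent, at temperature one | $1-(1+o(1))\,T(T-2)\mathcal L_{\rm gen}$ |
| Best token-by-token sampler | $\frac12\log_2(1/\mathcal L_{\rm gen})+O(1)$ |
| Best decoder, e.g. sampling without replacement | $(1+o(1))/\big(T(T-2)\mathcal L_{\rm gen}\big)$ |

## 2 Related Work

**Inference-Time Scaling.** Levi (2024, 2026) and Schaeffer et al. (2025) obtain power laws from an assumed distribution of difficulty. Roberts et al. (2026) fit joint training and inference laws empirically. Karan and Du (2025) and Papagiannis et al. (2026) distinguish tempering of tokens from tempering of sequences for a given model. Grosse et al. (2024) model decoding by a tree of independent next-token distributions. Kool et al. (2019) and Shi et al. (2020) show how to sample sequences without replacement.

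**Generalization with Several Attempts.** Chen et al. (2025) bound the coverage obtained by next-token training. Joshi et al. (2025) and Chakraborty and Ma (2026) prove worst-case pass@$k$ rates in which $k$ attempts gain a factor of $\log k$. These results concern an additive error that vanishes with $N$. They do not identify an exponent in $k$, whereas ours describe failure rates far below $1/N$.

**Guesswork and Random Trees.** For a known source, guessing is governed by Rényi entropy (Arıkan, 1996), and sequential decoding has a power-law running time (Jacobs and Berlekamp, 1967). The second equation in (4) below uses Arıkan's functional. The first is the Malthusian equation of a branching random walk (Durrett and Liggett, 1983).

When side information does not depend on the guess, independent tempered guesses attain the optimal guessing exponent (see Merhav and Cohen, 2020). Our separation arises because each guessed token changes the next context. To handle an unknown source, we use the entropy argument behind the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) and extend its reach to exponentially rare answers.

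Section 3 defines the model. Section 4 states the general results, and Section 5 solves the linear case. We conclude in Section 6. All proofs are in the appendices.

## 3 The Autoregressive Setting

Let $\mathcal A$ be a vocabulary of $V\ge2$ tokens. Let $(\mathcal X,\mu)$ be a standard Borel probability space of contexts, and let $K(x,a,x')$ be a known transition density.

**Definition 3.1 (Model).**

1. **Prompt.** A prompt is a random tree of prefixes. The empty prefix has a context drawn from $\mu$. Suppose a prefix $v$ has context $x$. Independently for each $a\in\mathcal A$, the prefix $va$ receives a context with law $K(x,a,x')\mu(dx')$. With the remaining probability $\omega(x,a)$, it is instead a *complete answer* and has no children.
2. **Teacher.** A parameter $\theta$ is drawn from an arbitrary prior, independently of the prompt. It specifies next-token probabilities $\pi_\theta(a\mid x)$.
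3. **Target.** The correct answer $Y$ is generated by walking down the tree with $\pi_\theta$ until a complete answer is reached.
4. **Training data.** The set $D=D_N$ consists of $N$ records. Given $\theta$, they are i.i.d. and independent of the test prompt and target. Each contains a designated pair $(x,y)$ with law $\nu_\theta=\mu(dx)\pi_\theta(y\mid x)$. A record may be a single pair or a whole solved prompt.

**Assumption 3.2 (Mixing and stopping).** For some $\kappa>1$ and $\eta>0$, we have $\kappa^{-1}\le K\le\kappa$ and $\omega\ge\eta$.

**Comments.** (i) A context can be read as the representation of the prompt and the current prefix. The teacher may be any function of it, including a deep network. (ii) The *independent case* is $K\equiv1-1/T$, for which answers have mean length $T$. (iii) Answer lengths have exponential tails, so no power law is built in.

### 3.1 Training Setup

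The Bayes predictor is $p(a\mid x)=p_N(a\mid x)=\mathbb E[\pi_\theta(a\mid x)\mid D_N]$. Its expected cross-entropy on a fresh pair is $h_N=H(y\mid x,D_N)$. For an integer $M\ge1$, put

$$\Delta=\Delta_{N,M}=h_N-h_{N+M}+1/M.\tag{2}$$

Our results hold with probability $1-O(\Delta)$. Since $h_N$ is non-increasing and lies in $[0,\log V]$, the average of $\Delta$ over $N_0\le N<2N_0$ is at most $(M/N_0)\log V+1/M$. Thus if $1\ll M\ll N_0$, then $\Delta$ is small for all but a vanishing fraction of these $N$, whatever the prior.

### 3.2 Inference Setup

A *rule* $q$ gives next-token probabilities as a function of $D$ and of the contexts and tokens on the path so far. We consider two classes of decoders.

- A **searcher** sees $D$ and the whole prompt, and proposes at most $k$ answers. It may use randomness and unlimited computation. This includes adaptive use of the verifier, since every reply before success is a rejection.
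- A **sampler** makes $k$ attempts. Given $D$ and the prompt, attempt $i$ has the law of a walk under some rule $q_i$. The attempts may be coupled arbitrarily. This includes temperature schedules, nucleus sampling and stratified sampling.

The failure rate is

$$\mathcal L_{\rm inf}(k)=\mathbb P(Y\text{ is not proposed}\mid\theta,D).$$

We write $q_\zeta=(1-V\zeta)q+\zeta$ for a smoothed rule. *Plain sampling* makes $k$ independent walks under $p_\zeta$.

## 4 Theoretical Analysis of Scaling Laws

### 4.1 Inference scaling law $\mathcal L_{\rm inf}$ vs. $k$

For a path $z=(x_1,y_1,\dots,x_n,y_n)$ and a rule $q$, let $q(z)$ be the product of the $n$ token probabilities. With counting measure on tokens, define

$$R_n(dz)=\prod_{t<n}K(x_t,y_t,x_{t+1})\prod_{t\le n}\mu(dx_t),\qquad P_n=p\,R_n,\qquad P_n^\theta=\pi_\theta R_n.$$

Throughout, $\rho>0$ and $s=1/(1+\rho)$. Set

$$Z_n^{\rm search}(\rho)=\int p(z)^s\,dR_n,\qquad Z_n^{\rm sample}(\rho)=\min_q\int q(z)^{-\rho}\,dP_n.$$

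In each case, define the *pressure* and the *exponent* by

$$\Lambda(\rho)=\lim_{n\to\infty}\tfrac1n\log Z_n(\rho),\qquad \beta(p)=\sup\{\rho:\Lambda(\rho)<0\}.\tag{3}$$

The limit exists by Lemma A.1, and the exponent may be infinite.

Let $G_s(x)=\sum_ap(a\mid x)^s$. In the independent case, finite exponents are the values of $\rho$ that solve

$$\text{search: }\int G_s\,d\mu=\frac T{T-1},\qquad\text{sampling: }\int G_s^{1/s}\,d\mu=\frac T{T-1}.\tag{4}$$

**Theorem 4.1 (Optimal inference exponents).** Fix $\rho,\delta>0$. There is $\zeta_0>0$ depending only on $(\rho,\delta,V,\kappa,\eta)$ with the following property. For $0<\zeta\le\zeta_0$ there is a constant $C$, depending only on these parameters and $\zeta$, such that (a) and (b) hold for every prior and all $N,M$.

**(a) Achievability.** Outside an event of probability $C\Delta$, for all $k\ge1$:

- If $\beta_{\rm search}\ge\rho+\delta$, then best-first search and sampling without replacement, both using $p_\zeta$, have $\mathcal L_{\rm inf}(k)\le Ck^{-\rho}$. Plain sampling has $\mathcal L_{\rm inf}(k)\le Ck^{-\rho/(1+\rho)}$.
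- If $\beta_{\rm sample}\ge\rho+\delta$, then an explicit sampler has $\mathcal L_{\rm inf}(k)\le Ck^{-\rho}$. In the independent case it is smoothed sampling at temperature $1+\rho$.

**(b) Converse.** Fix any searcher and any sampler for each $k$. Outside an event of probability $C\Delta$, for all $k\le e^{M/C}$:

- If $\beta_{\rm search}\le\rho-\delta$, then the searcher has $\mathcal L_{\rm inf}(k)\ge k^{-\rho}/C$. Plain sampling has $\mathcal L_{\rm inf}(k)\ge k^{-\rho/(1+\rho)}/C$.
- If $\beta_{\rm sample}\le\rho-\delta$, then the sampler has $\mathcal L_{\rm inf}(k)\ge k^{-\rho}/C$.

The three exponents are therefore $\beta_{\rm search}$, $\beta_{\rm sample}$ and

$$\beta_{\rm plain}=1-\frac1{1+\beta_{\rm search}}.\tag{5}$$

The bound for best-first search holds even if $k$ counts model evaluations as well as verifier calls.

The converse applies to any function of the training set. In particular, a decoder may use the full posterior, under which the tokens of an answer are dependent. It gains nothing in the exponent over next-token prediction.

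Some limit on $k$ is necessary. Take $d$ equally likely contexts, a uniformly random deterministic binary teacher, $N=d$ labelled pairs, and independent contexts with $T=4$. About a fraction $1/e$ of the contexts are unseen, so (4) gives a finite $\beta_{\rm search}$. Yet trying all $2^N$ teachers never fails.

### 4.2 Training-dependent exponent

**Theorem 4.2 (Growth and saturation).** Let $\beta$ be either exponent in (3).

1. For $N<N'$ and $\rho>2\delta>0$,
$$\mathbb P\big(\beta(p_N)\ge\rho+2\delta,\ \beta(p_{N'})\le\rho-2\delta\big)\le C(\Delta_{N,M}+\Delta_{N',M}),$$
where $C$ depends only on $(\rho,\delta,V,\kappa,\eta)$.
2. For a fixed model, $\beta(p_N)\to\beta(\pi_\theta)$ almost surely.
3. Consider the independent case with $V>T/(T-1)$, and suppose that always $\pi_\theta\ge\pi_0>0$. Let $\mathcal E=\int\mathrm{KL}\big(\pi_\theta(\cdot\mid x)\,\|\,p_N(\cdot\mid x)\big)d\mu$ be the excess cross-entropy. For every $t>0$, outside an event of probability $C\Delta/t^2$,
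$$c\,\mathcal E-t\ \le\ \beta(\pi_\theta)-\beta(p_N)\ \le\ C\,\mathcal E+t.$$
Here $c,C>0$ depend only on $(V,T,\pi_0)$.

This proves the conjectured growth and saturation in our setting, for every teacher class. By (5), parts 1 and 2 carry over to plain sampling.

### 4.3 How much training can help a sampler

Let $\varepsilon=\int(1-\max_ap(a\mid x))\,d\mu$ be the Bayes token error given $D$.

**Proposition 4.3 (Logarithmic law for sampling).** As $\varepsilon\to0$ with $V,\kappa,\eta$ fixed,

$$(1-o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\ \le\ \beta_{\rm sample}\ \le\ \log_2\frac\kappa\varepsilon.$$

The upper bound holds for every $\varepsilon>0$. In contrast, $\beta_{\rm search}\ge\rho$ whenever $\int(G_s-1)\,d\mu<\eta/\kappa$.

For example, $\beta_{\rm search}=\infty$ if $p$ is a point mass outside a set of measure less than $\eta/(\kappa V)$.

To see the reason for the gap, consider an answer that passes $m$ uncertain binary forks. A sampler must guess all of them in one attempt, which takes about $2^m$ attempts. But if forks are rare, a wrong branch usually ends before it forks again. A searcher can rule it out once and never return.

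## 5 Test Case: The LID Head as a Next-Token Teacher

Take $\mathcal A=\{\pm1\}$ and independent contexts with $T>2$. Let $\mu=\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma=1$, and let $\theta\sim\mathcal N(0,I_d)$. Each token is the sign of a LID target:

$$y=\operatorname{sign}(\theta^\top x+\xi),\qquad \xi\mid\tau\sim\mathcal N(0,\sigma^2/\tau),\qquad\tau\sim\mathrm{Gamma}(b/2,1).$$

The pair $(\tau,\xi)$ is redrawn for each token, and $b>0$ is the LID tail index. Put $\hat\theta=\mathbb E[\theta\mid D]$ and $\mathcal L_{\rm gen}=\mathbb E[(\theta^\top x-\hat\theta^\top x)^2\mid D]$.

For $L\in[0,1]$ and independent standard Gaussians $g,g'$, define

$$p^{(L)}(g)=\mathbb P\big(\sqrt{1-L}\,g+\sqrt L\,g'+\xi>0\mid g\big).$$

Let $\beta(L,\sigma)$ denote either exponent of this one-dimensional binary predictor, with $g$ as the context.

**Theorem 5.1 (Two-tail law for search).** Fix $T,b$ and $\sigma\ge0$. Consider any sequence of models with $\|\Sigma\|_{\rm op}\to0$ and $\Delta\to0$, and let $L=\min\{\mathcal L_{\rm gen},1\}$. For both exponents and every fixed $\Gamma>0$,

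$$\min\{\beta(p),\Gamma\}-\min\{\beta(L,\sigma),\Gamma\}\to0\quad\text{in probability.}$$

The limiting functions satisfy the following, with constants depending only on $T$.

1. As $L\to0$,
$$\beta_{\rm search}(L,0)\sim\frac1{T(T-2)L},\qquad\beta_{\rm sample}(L,0)=\tfrac12\log_2\frac1L+O(1).$$
2. As $(L,\sigma)\to(0,0)$,
$$\beta_{\rm search}(L,\sigma)\asymp\min\Big\{b\log\frac1\sigma,\ \frac1L\Big\}.$$

Part 2 is the law (1), with an intrinsic exponent proportional to the LID tail index. Part 1 and (5) also account for the shape of Levi's empirical fit $\beta-c/(1+c'N^\nu)$. If $\mathcal L_{\rm gen}$ is proportional to $N^{-\nu}$, then $\beta_{\rm plain}$ has that form to leading order.

For isotropic features and noiseless labelled pairs, the Bayes token error in the proportional limit is of order $d/N$ when $N/d$ is large (Opper and Haussler, 1991; the limiting formula is proved by Barbier et al., 2019). The token error is also of order $\sqrt L$. On this learning curve, a large exponent $\beta$ costs

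$$N\asymp d\sqrt\beta\ \text{ samples with search},\qquad N\asymp d\,2^\beta\ \text{ samples with the best sampler}.$$

## 6 Discussion and Conclusion

Power laws in pass@$k$ need no latent heavy tail. Long, uncertain answers are exponentially rare and exponentially hard to guess, and (3) balances these two rates. Training moves the balance through the next-token predictor alone.

The value of more training data depends on the decoder. In the noiseless linear case, forbidding repeated answers changes an exponent bounded by one into an exponent proportional to $1/\mathcal L_{\rm gen}$. No choice of token-level temperature does this. Relation (5) has no fitted parameters and could be tested directly.

**Limitations.** We assume a single correct answer, a perfect verifier, and contexts that mix and branch conditionally independently. This excludes difficulty that persists through a whole prompt. Achievability uses the Bayes predictor, which may be expensive to compute. The constants grow with $\rho$, so in Section 5 the high-dimensional limit is taken before $L\to0$. We make no empirical claim about actual language models.

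## References

- Arıkan (1996). An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inf. Theory* 42.
- Barbier, Krzakala, Macris, Miolane, Zdeborová (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116.
- Brown et al. (2024). Large language monkeys. arXiv:2407.21787.
- Chakraborty, Ma (2026). The statistical benefits of multiple responses for learning from demonstrations. arXiv:2609.33291.
- Chen et al. (2025). The coverage principle. arXiv:2510.15020.
- Durrett, Liggett (1983). Fixed points of the smoothing transformation. *Z. Wahrsch. Verw. Gebiete* 64.
- Grosse et al. (2024). Uncertainty-guided likelihood tree search. arXiv:2407.03951.
- Howard, Matheson (1972). Risk-sensitive Markov decision processes. *Management Science* 18.
- Jacobs, Berlekamp (1967). A lower bound to the distribution of computation for sequential decoding. *IEEE Trans. Inf. Theory* 13.
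- Joshi et al. (2025). Learning to answer from correct demonstrations. arXiv:2510.15464.
- Karan, Du (2025). Reasoning with sampling. arXiv:2510.14901.
- Kool, van Hoof, Welling (2019). Stochastic beams and where to find them. *ICML*.
- Levi (2024). A simple model of inference scaling laws. arXiv:2410.16377.
- Levi (2026). Learning shrinks the hard tail. arXiv:2601.03764.
- Merhav, Cohen (2020). Universal randomized guessing with application to asynchronous decentralized brute-force attacks. *IEEE Trans. Inf. Theory* 66.
- Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- Opper, Haussler (1991). Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Phys. Rev. Lett.* 66.
- Papagiannis, Grama, Szpankowski (2026). The optimal decoder is tilted temperature. arXiv:2610.15058.
- Raghavendra, Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
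- Roberts et al. (2026). Test-time scaling makes overtraining compute-optimal. arXiv:2604.01411.
- Schaeffer et al. (2025). How do large language monkeys get their power (laws)? arXiv:2502.17578.
- Shi, Bieber, Sutton (2020). Incremental sampling without replacement for sequence models. *ICML*.

## Appendix A: Notation and Properties of the Pressure

The positive constants $c,C$ may change from line to line. A *block* is a path of length $n$. For concatenated paths, Assumption 3.2 gives

$$\kappa^{-1}R_n\otimes R_m\le R_{n+m}\le\kappa\,R_n\otimes R_m.\tag{6}$$

The same holds for $P$ and $P^\theta$. The mass of $R_n$ is at most $V^n$, and that of $P_n$ is at most $(1-\eta)^{n-1}$. Since $s\rho=1-s$, we have $Z_n^{\rm search}=\int p^{-s\rho}dP_n$.

**Lemma A.1.** For both pressures, the limit exists and $|\log Z_n-n\Lambda|\le\log\kappa$. There is $c_0=c_0(\rho,\delta,\eta)>0$ such that

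$$\beta\ge\rho+\delta\ \Rightarrow\ \Lambda(\rho)\le-c_0,\qquad\beta\le\rho-\delta\ \Rightarrow\ \Lambda(\rho)\ge c_0.$$

*Proof.* By (6), $\kappa^{-1}Z_nZ_m\le Z_{n+m}\le\kappa Z_nZ_m$. For sampling, the upper bound concatenates two rules. The lower bound uses that a rule, continued after a fixed first block, is again a rule. Fekete's lemma, applied to $\kappa Z_n$ and $Z_n/\kappa$, gives the first claim.

For $\rho_1<\rho_2$, Hölder's inequality under $P_n$ gives

$$\Lambda(\rho_1)\le t\Lambda(\rho_2)+(1-t)\log(1-\eta).$$

Here $t=\rho_1/\rho_2$ for sampling and $t=(1-s_1)/(1-s_2)$ for search. In particular, $\Lambda<0$ on $(0,\beta)$. For the first implication, apply the inequality to $(\rho,\rho+\delta/2)$. For the second, apply it to $(\rho-\delta/2,\rho)$ and use $\Lambda(\rho-\delta/2)\ge0$. ∎

**Lemma A.2.** The minimum in $Z_n^{\rm sample}$ is attained by a rule $q^*$ with the same support as $p$, and

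$$(q^*)^{-\rho}P_n/Z_n^{\rm sample}=q^*\tilde R_n.$$

Here $\tilde R_n$ is built from counting measure on tokens, a probability law for $x_1$, and probability kernels from $(x_t,y_t)$ to $x_{t+1}$. In the independent case, $q^*(a\mid x)\propto p(a\mid x)^s$.

*Proof.* We use risk-sensitive dynamic programming (Howard and Matheson, 1972). By Hölder's inequality, the minimum of $\sum_ac_aq_a^{-\rho}$ over probability vectors is $(\sum_ac_a^s)^{1/s}$, attained at $q_a\propto c_a^s$. Put $F_n=1$ and define backwards

$$U_t(x)=\Big(\sum_a\big[p(a\mid x)F_t(x,a)\big]^s\Big)^{1/s},\qquad F_{t-1}(x,a)=\int K(x,a,x')U_t(x')\,\mu(dx').$$

By backward induction, $q_t^*\propto(pF_t)^s$ is optimal and $Z_n=\int U_1d\mu$. Moreover, $p\,(q_t^*)^{-\rho}=q_t^*U_t/F_t$.

Multiplying over $t$ gives the factorization, with initial law $U_1\mu/Z_n$ and kernels $KU_{t+1}\mu/F_t$. In the independent case each $F_t$ is constant. ∎

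## Appendix B: From the Predictor to the Teacher

A *pool* consists of $M$ further pairs, i.i.d. from $\nu_\theta$ given $(\theta,D)$. It is used only in the analysis. Let $\mathbb P'$ be the law under which $D$ is unchanged but, given $D$, the pool is i.i.d. from $\nu_p=\mu(dx)p(y\mid x)$.

**Lemma B.1.**

1. For any event $E$ determined by $D$, the pool and independent coins,
$$\mathbb P(E)\le M\Delta/\log(1/\mathbb P'(E)).$$
2. Let $f:(\mathcal X\times\mathcal A)^n\to[0,1]$ depend on $D$ and independent coins. Then
$$\mathbb P\big(|\nu_\theta^{\otimes n}f-\nu_p^{\otimes n}f|>t\big)\le10n\Delta/t^2.$$

*Proof.* By the chain rule, the relative entropy between the two laws of $(D,\text{pool})$ is

$$\sum_{j\le M}\big[h_N-H(y_j\mid x_j,D,\text{earlier pairs})\big]\le M(h_N-h_{N+M}).$$

The inequality holds because the earlier pairs can be viewed as parts of $j-1$ further records. Data processing bounds $\mathbb P(E)\log(1/\mathbb P'(E))$ by this relative entropy plus $\log2$. This proves part 1.

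For part 2, let $M'=\lfloor M/n\rfloor$. The claim is trivial unless $t<1$ and $M't^2\ge4\log2$. In that case $M'\ge M/(2n)$. Let $\bar f$ be the average of $f$ over $M'$ disjoint blocks of the pool. Hoeffding's inequality gives

$$\mathbb P'(|\bar f-\nu_p^{\otimes n}f|>t/2)\le2e^{-M't^2/2}\le e^{-M't^2/4}.$$

By part 1, this event has $\mathbb P$-probability at most $8n\Delta/t^2$. Chebyshev's inequality, conditionally on $\theta$ and $f$, gives $\mathbb P(|\bar f-\nu_\theta^{\otimes n}f|>t/2)\le1/(M't^2)\le2n\Delta/t^2$. ∎

## Appendix C: Inference Scaling at Fixed $N$: Achievability

We prove Theorem 4.1(a), working on the event $\beta\ge\rho+\delta$. By Lemma A.1, we can fix a constant $n$ with $Z_n\le1/(8\kappa)$. Take $\zeta_0<1/V$ small enough that

$$(1-V\zeta_0)^{-n\rho}\le2,\qquad V^n(n\zeta_0)^s\le1/(8\kappa).$$

### C.1 The probability assigned to the correct answer

For sampling, let $q=q^*_\zeta$, restarted every $n$ steps, and let $r=\rho$. For search, let $q=p_\zeta$ and $r=s\rho$. In both cases $\int q^{-r}dP_n\le2Z_n\le1/(4\kappa)$.

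The function $q^{-r}\prod K$ is bounded by a constant. So Lemma B.1(2) gives $\int q^{-r}dP^\theta_n\le1/(2\kappa)$ outside an event of probability $C\Delta$. Fix such a pair $(\theta,D)$. Splitting paths into blocks and using (6),

$$\mathbb E[q(Y)^{-r}]\le\sum_{t\ge1}\int q^{-r}dP_t^\theta\le\sum_{t\ge1}\zeta^{-nr}2^{-\lfloor t/n\rfloor}\le C.\tag{7}$$

Since $(1-q)^k\le e^{-kq}\le(r/(kq))^r$, independent sampling from $q$ fails with probability at most $Ck^{-r}$. This proves the claims for the explicit sampler and for plain sampling.

### C.2 The number of competing prefixes

Now let $q=p_\zeta$. Put $W=\sum_vq(v)^s$, summed over all prefixes including the root, with $q(v)=0$ for prefixes absent from the tree.

On a block, $q(z)\le p(z)+n\zeta$. Hence

$$\int q^sdR_n\le Z_n+V^n(n\zeta)^s\le1/(2\kappa).$$

By (6), $\int q^sdR_t\le V^n2^{-\lfloor t/n\rfloor}$, and therefore

$$\bar W:=\sup_x\mathbb E[W\mid\text{root context }x]\le1+V+V\kappa\sum_{t\ge1}\int q^sdR_t\le C.$$

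Let $\mathcal U$ be the union of $j$ fixed paths from the root, and condition on the prompt along them. Group the terms of $W$ by their longest prefix $u\in\mathcal U$. Given the context of $u$, the subtrees leaving $\mathcal U$ at $u$ are independent of the conditioning. So the group of $u$ has conditional mean at most $q(u)^s\bar W$.

Every token has probability at most $1-\zeta$ under $q$. Thus $\sum q(u)^s\le C_1:=1/(1-(1-\zeta)^s)$ along each path, and

$$\mathbb E[W\mid\text{prompt on }\mathcal U]\le jC_1\bar W.\tag{8}$$

Take $j=\lceil\rho\rceil$ and expand

$$\mathbb E[q(Y)^{-s\rho}W^j]=\sum_{y,v_1,\dots,v_j}\mathbb E\Big[\mathbf 1\{y\text{ complete}\}\,\pi_\theta(y)\,q(y)^{-s\rho}\prod_iq(v_i)^s\Big].$$

Sum over $v_j$ using (8), with $\mathcal U$ the paths to $y,v_1,\dots,v_{j-1}$. Then sum over $v_{j-1}$ in the same way, and continue. The result is at most $j!\,(C_1\bar W)^j\,\mathbb E[q(Y)^{-s\rho}]$. Since $W\ge1$, (7) shows that $X=q(Y)^{-s}W\ge1$ satisfies $\mathbb E X^\rho\le C$.

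### C.3 The two searchers

*Best-first search* keeps a queue of prefixes and repeatedly removes one with the largest $q(v)$. It verifies the prefix if it is complete, and otherwise inserts its children.

Until $Y$ is removed, the queue contains a prefix of $Y$. So only prefixes with $q(v)\ge q(Y)$ are removed, and there are at most $X$ of these. Markov's inequality gives $\mathcal L_{\rm inf}(k)\le Ck^{-\rho}$.

*Sampling without replacement* orders complete answers by increasing $E_y/q(y)$, where the $E_y$ are independent unit exponentials. Condition on the prompt, $Y$ and $E_Y$. The number $S$ of answers before $Y$ is then a sum of independent Bernoulli variables, with mean at most

$$\sum_y\min\{1,E_Yq(y)/q(Y)\}\le E_Y^sX.$$

A Bernoulli sum with mean $\lambda$ has $j$th moment at most $(\lambda+j)^j$. Hence $\mathbb E(1+S)^\rho\le\mathbb E(E_Y^sX+j+1)^\rho\le C$, because $E_Y$ is independent of $X$. Markov's inequality finishes the proof. ∎

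## Appendix D: Inference Scaling at Fixed $N$: Converse

We prove Theorem 4.1(b), working on the event $\beta\le\rho-\delta$, which is determined by $D$. We may assume that $M$ exceeds any given constant, since otherwise we can take $C\Delta\ge1$.

We first find blocks that are hard to guess under $p$. We then show that they remain hard under the actual teacher.

### D.1 A constraint on every decoder

For a path $z$ of length $t$, let $\phi_k(z)$ be the probability that the decoder proposes its token string. This probability is conditional on $D$, on the contexts in $z$, and on that string being complete. It does not depend on $\theta$. Since $\omega\ge\eta$,

$$\mathcal L_{\rm inf}(k)\ge\eta\int(1-\phi_k)\,dP_t^\theta.\tag{9}$$

A searcher proposes at most $k$ answers, so $\int\phi_k\,dR_t\le k/\eta$. A sampler satisfies $\phi_k(z)\le\sum_{i\le k}q_i(z)$.

Put $J=2\lceil\log(2V^n)\rceil$. Lemma A.1 gives $Z_n\ge e^{c_0n}/\kappa$, so we can fix a constant $n$ with

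$$Z_n\ge2^{1+\rho}\kappa J\,(16e^{1+\rho}J)^\rho.\tag{10}$$

On blocks with $p(z)>0$, define $w=p^{-s}$ for search and $w=1/q^*$ for sampling. In both cases $w\ge1$, and $Q=w^\rho P_n/Z_n$ is a probability measure. We claim that, for every $m\ge1$,

$$\int w\,dQ\le V^n,\qquad\int\phi_k(z_1\cdots z_m)\prod_{i\le m}w(z_i)\,dQ^{\otimes m}\le k/\eta.\tag{11}$$

For search, $wQ\le R_n/Z_n\le R_n/\kappa$, so (11) follows from (6).

For sampling, Lemma A.2 gives $wQ\le\tilde R_n$, which has mass $V^n$. For every rule $q_i$, the measure $q_i\tilde R_n^{\otimes m}$ is a composition of probability kernels and has mass one. This proves (11).

### D.2 Hard blocks

By (11), $Q(w<2V^n)\ge1/2$. So there is a least integer $\ell$ with $0\le\ell<\log(2V^n)$ such that

$$B=\{e^\ell\le w<e^{\ell+1}\}$$

has $Q(B)\ge1/J$. Put $u=e^{\ell-\rho}/(16J)$. By (10),

$$P_n(B)\ge Z_ne^{-\rho(\ell+1)}/J\ge2^{1+\rho}\kappa\,u^{-\rho}.\tag{12}$$

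Since $P_n(B)\le1$, we have $u\ge2$. Also $u\le e^\ell/16\le V^n$, so $P_n(B)\ge V^{-n\rho}$. Lemma B.1(2), applied to $\mathbf 1_B\,\kappa^{-n}\prod K$, shows that outside an event of probability $C\Delta$,

$$P_n^\theta(B)\ge P_n(B)/2\ge\kappa u^{-\rho}.\tag{13}$$

Let $P_B=P_n(\cdot\mid B)$. By the first inequality in (12), its density with respect to $Q$ on $B$ is at most $e^\rho J\le w/(16u)$. Let $m=m(k)$ be the least integer with $u^m\ge2k/\eta$. Then (11) gives

$$P_B^{\otimes m}(\phi_k>1/2)\le(2k/\eta)(16u)^{-m}\le16^{-m}.\tag{14}$$

### D.3 Transfer to the teacher

A whole answer made of hard blocks is exponentially rare. Single hard blocks have constant probability, however, so we can assemble many such answers from the pool.

Cut the pool into $\lfloor M/n\rfloor$ blocks. Accept each block independently with probability $\mathbf 1_B\,\kappa^{-n}\prod K$. Under $\mathbb P'$ and given $D$, the acceptance rate is at least $a_0=\kappa^{-n}V^{-n\rho}$, and accepted blocks are i.i.d. from $P_B$. Put $I=\lfloor a_0\lfloor M/n\rfloor/2\rfloor$.

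For $k\le e^{M/C}$ with $C$ large, we have $m(k)\le I$. Group the first $I$ accepted blocks into $r=\lfloor I/m\rfloor$ paths of $m$ blocks each, so that $mr\ge I/2$. Let $E$ be the event that $\beta\le\rho-\delta$ and that one of the following occurs:

- fewer than $I$ blocks are accepted;
- for some $k\le e^{M/C}$, more than half of its $r$ paths have $\phi_k>1/2$.

Under $\mathbb P'$, the first possibility has probability at most $e^{-cM}$ by Chernoff's bound. By (14), for each $k$ the second has probability at most $2^r16^{-mr/2}\le2^{-I/2}$. A union bound over $k$ gives $\mathbb P'(E)\le e^{-cM}$ when $C$ is large. Lemma B.1(1) now gives $\mathbb P(E)\le C\Delta$.

By Markov's inequality, outside an event of probability $C\Delta$ we have both (13) and $\mathbb P(E\mid\theta,D)\le1/2$. Fix such a pair $(\theta,D)$ and any $k\le e^{M/C}$.

Extend the pool to an infinite sequence, so that the accepted blocks are i.i.d. from $P_B^\theta=P_n^\theta(\cdot\mid B)$. With probability at least $1/2$, at least half of the first $r$ paths have $\phi_k\le1/2$. Taking expectations,

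$$(P_B^\theta)^{\otimes m}(\phi_k\le1/2)\ge1/4.$$

Now (9) with $t=mn$, (6) and (13) give

$$\mathcal L_{\rm inf}(k)\ge\frac\eta8\,\kappa^{-m}P_n^\theta(B)^m\ge\frac\eta8\,u^{-\rho m}\ge\frac\eta8\Big(\frac{2V^nk}\eta\Big)^{-\rho}.$$

This proves the converse for searchers and samplers.

### D.4 Plain sampling

Use the set $B$ constructed for search. On it, $p(z)\le(16u)^{-1/s}\le u^{-1/s}/2$. If $\zeta_0\le V^{-n/s}/(2n)$, then $p_\zeta(z)\le p(z)+n\zeta\le u^{-1/s}$ on $B$.

Let $m$ be the least integer with $u^{m/s}\ge2k$. Then $\phi_k\le1/2$ on $B^m$. By (9), (6) and (13),

$$\mathcal L_{\rm inf}(k)\ge\frac\eta2u^{-\rho m}\ge\frac\eta2V^{-n\rho}(2k)^{-s\rho}.$$

Since $s\rho=\rho/(1+\rho)$, the proof is complete. ∎

## Appendix E: Training-Dependent Inference Scaling

### E.1 Proof of Theorem 4.2

*Part 1.* Apply Theorem 4.1(a) at $N$ with exponent $\rho+\delta$. The resulting decoder is also a decoder for $D_{N'}$ that ignores the extra records. Apply Theorem 4.1(b) to it at $N'$ with exponent $\rho-\delta$.

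On the stated event, and outside the two exceptional events, we get $k^{-\rho+\delta}/C\le Ck^{-\rho-\delta}$ for all $k\le e^{M/C}$. This is impossible once $M$ exceeds a constant. For smaller $M$ the claim is trivial.

*Part 2.* An infinite sample determines $\nu_\theta$. By martingale convergence, almost surely $p_N(\cdot\mid x)\to\pi_\theta(\cdot\mid x)$ for $\mu$-almost every $x$. Each $Z_n(\rho)$ then converges by bounded convergence, using the recursion in Lemma A.2 for sampling.

The uniform bound $|\Lambda-n^{-1}\log Z_n|\le n^{-1}\log\kappa$ gives convergence of $\Lambda(\rho)$. By Lemma A.1, the limit is strictly negative below $\beta(\pi_\theta)$ and strictly positive above it. So the exponents converge.

*Part 3.* Let $\mathcal S$ be the set of probability vectors with all entries at least $\pi_0$. Both $p$ and $\pi_\theta$ take values in $\mathcal S$. Let $f_\rho(q)$ be $\sum_aq_a^s$ for search and $(\sum_aq_a^s)^{1/s}$ for sampling.

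Uniformly on $\mathcal S$, $f_\rho$ tends to $1$ as $\rho\to0$, and to $V$ or $\infty$ as $\rho\to\infty$. So by (4), $\beta(p)$ and $\beta(\pi_\theta)$ lie in a fixed compact interval of $(0,\infty)$. On this interval and on $\mathcal S$, compactness gives three facts.

- The derivative $\partial_\rho f_\rho$ lies in $[c,C]$, since no vector in $\mathcal S$ is a point mass.
- The Hessian of $f_\rho$ along the simplex has eigenvalues in $[-C,-c]$. For search this is immediate. For sampling, its value in direction $v$ is a negative multiple of the variance of $v_a/q_a$ under weights proportional to $q_a^s$. That variance is positive when $v\ne0$ and $\sum_av_a=0$.
- We have $\mathrm{KL}(q\|q')\asymp\|q-q'\|^2$.

Take $\rho=\beta(p)$. Equation (4) and Taylor's theorem give

$$\int\big[f_{\beta(\pi_\theta)}(\pi_\theta)-f_\rho(\pi_\theta)\big]d\mu=\int\big[f_\rho(p)-f_\rho(\pi_\theta)\big]d\mu=\int\nabla f_\rho(p)\cdot(p-\pi_\theta)\,d\mu+\Theta(\mathcal E).$$

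The left side is $\beta(\pi_\theta)-\beta(p)$ times a factor in $[c,C]$. The gradient is bounded and determined by $D$. So by Lemma B.1(2), the linear term is at most $ct$ in absolute value outside an event of probability $C\Delta/t^2$. ∎

### E.2 Proof of Proposition 4.3

A rule gives probability above $1/2$ to at most one token. Hence $Z_1^{\rm sample}\ge2^\rho\varepsilon$. Lemma A.1 gives $\Lambda(\rho)\ge\log(2^\rho\varepsilon/\kappa)$, which proves the upper bound.

Let $f=G_s$ for search. For sampling, use the rule $q\propto p^s$ and let $f=G_s^{1/s}$. In both cases $f\ge1$. Integrating the path from its end gives

$$e^{\Lambda(\rho)}\le\sup_{x,a}\int K(x,a,x')f(x')\,\mu(dx')\le1-\eta+\kappa\int(f-1)\,d\mu.$$

This proves the claim for search.

For sampling, put $\varepsilon(x)=1-\max_ap(a\mid x)$, so that $G_s(x)\le1+V\varepsilon(x)^s$. The function $t\mapsto(1+Vt^s)^{1/s}$ is concave, so

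$$\int f\,d\mu\le(1+V\varepsilon^s)^{1/s}\le\exp(V\varepsilon^s/s).$$

For any fixed $a>1$, the choice $s=a\log\log(1/\varepsilon)/\log(1/\varepsilon)$ makes the right side tend to $1$. Then $\Lambda(\rho)<0$ for small $\varepsilon$, which gives the lower bound. ∎

## Appendix F: The Linear Head

We prove Theorem 5.1.

### F.1 Reduction to one dimension

Let $F$ be the distribution function of $\xi$. Let $\theta^1,\theta^2,\dots$ be conditionally independent posterior samples, and put $O_{ij}=\theta^{i\top}\Sigma\theta^j$. Each $\theta^i$ has the prior as its marginal law, so $\mathbb E(O_{ii}-1)^2=2\operatorname{tr}\Sigma^2\to0$.

The integral $\int\prod_{i\le j}F(\theta^{i\top}x)\,d\mu$ is a function of the Gram matrix $(O_{il})$. This function is continuous wherever the diagonal is positive. For $j=2$ and unit diagonal, call it $\psi(O_{12})$. Since $F-1/2$ is odd almost everywhere and nonzero, its Hermite expansion gives

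$$\psi(r)=\tfrac14+\sum_{i\text{ odd}}c_i^2r^i,$$

which is strictly increasing on $[-1,1]$.

Write $p(x)=p(+1\mid x)$. We may take $\theta^1=\theta$ and generate $\theta^2$ from $D$ and independent coins. Apply Lemma B.1(2) to $\mathbf 1\{y=1\}F(\theta^{2\top}x)$ and to $\mathbf 1\{y=1\}p(x)$. Using also that $(\theta^2,D)$ and $(\theta,D)$ have the same law, we obtain

$$\int F(\theta^{1\top}x)F(\theta^{2\top}x)\,d\mu-\int p^2\,d\mu\to0\quad\text{in probability}.$$

Inverting $\psi$ shows that $O_{12}-r(D)\to0$ in probability, for some function $r(D)\in[-1,1]$. The convergence also holds in $L^1$, since $\mathbb E O_{12}^2$ is bounded. Now

$$0\le\hat\theta^\top\Sigma\hat\theta=\mathbb E[O_{12}\mid D]=\mathbb E[O_{11}\mid D]-\mathcal L_{\rm gen}.$$

It follows that $O_{12}-(1-L)\to0$ in probability. Therefore, for every $j$,

$$\int p^jd\mu=\mathbb E\Big[\int\prod_{i\le j}F(\theta^{i\top}x)\,d\mu\ \Big|\ D\Big]=\mathbb E_g\big[p^{(L)}(g)^j\big]+o_{\mathbb P}(1).$$

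Both $G_s$ and $G_s^{1/s}$ are continuous functions of $p\in[0,1]$. By polynomial approximation, the pressures of $p$ and $p^{(L)}$ differ by $o_{\mathbb P}(1)$ at each $\rho$. The uniform gap in Lemma A.1, applied on a finite grid of values of $\rho$, gives the stated convergence of the exponents.

### F.2 Noiseless labels

Let $\Phi$ be the standard Gaussian distribution function. For $\sigma=0$, the smaller token probability is

$$v(g)=\Phi\big(-|g|\sqrt{(1-L)/L}\big).$$

*Search.* Take $s=aL$ with $a>0$ fixed. As $L\to0$, we have $v^s\to e^{-ag^2/2}$ and $(1-v)^s\to1$. Hence

$$\mathbb E G_s\to1+(1+a)^{-1/2}.$$

The limit decreases strictly in $a$ and equals $T/(T-1)$ at $a=T(T-2)$. So (4) gives $1/(1+\beta_{\rm search})\sim T(T-2)L$.

*Sampling.* The token error is $\varepsilon=\arcsin(\sqrt L)/\pi\ge\sqrt L/\pi$. Proposition 4.3 with $\kappa=T/(T-1)$ gives the upper bound.

For the lower bound, take $s=1/j$ with $j\ge2$ an integer. Since $G_s\le1+\exp\big(-sg^2(1-L)/(2L)\big)$,

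$$\mathbb E G_s^j-1\le\sum_{i=1}^j\binom ji\sqrt{\frac{jL}{i(1-L)}}\le2^{j+1}\sqrt{\frac L{1-L}}.$$

The last step uses the Cauchy–Schwarz inequality and $2^{-j}\sum_{i\ge1}\binom ji/i\le4/(j+1)$. The right side is below $1/(T-1)$ for some $j\ge\frac12\log_2(1/L)-C$. For that $j$, we get $\beta_{\rm sample}\ge j-1$. This proves part 1.

### F.3 The two tails

For general $\sigma$, the smaller token probability is $v(g)=\mathbb P(\sqrt L\,g'+\xi>t\mid g)$, where $t=\sqrt{1-L}\,|g|$. By symmetry and a union bound,

$$\tfrac12\max\{\mathbb P(\sqrt L\,g'>t),\,\mathbb P(\xi>t)\}\ \le\ v\ \le\ \mathbb P(\sqrt L\,g'>t/2)+\mathbb P(\xi>t/2).$$

For $\sigma>0$, the variable $\xi/\sigma$ is a multiple of a Student variable with $b$ degrees of freedom. So $\mathbb P(\xi>t)\asymp\sigma^b$ as $\sigma\to0$, uniformly for $t$ in compact subsets of $(0,\infty)$.

Put $m=\min\{b\log(1/\sigma),1/L\}$, which tends to infinity, and take $s=a/m$. For each $g\ne0$,

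$$e^{-a\max\{g^2/2,\,1\}}\le\liminf v^s\le\limsup v^s\le e^{-a\min\{g^2/8,\,1\}}.$$

Also $(1-v)^s\to1$, and $1<T/(T-1)<2$. By Fatou's lemma in both directions, $\mathbb E G_s$ is eventually above $T/(T-1)$ when $a$ is small, and eventually below it when $a$ is large. Both thresholds for $a$ depend only on $T$. By (4), $\beta_{\rm search}\asymp m$, which proves part 2. ∎
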